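# Kullback–Leibler clustering below the logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic clustering asks for $k$ centres that minimise the total Kullback–Leibler divergence from $n$ given distributions to their centres. For unrestricted data, the best published polynomial-time approximation ratio is the $O(\log n)$ of Chaudhuri and McGregor (2008). We show that the logarithm can be beaten: a randomised polynomial-time algorithm achieves the ratio $O(\sqrt{\log n})$. It uses at most $k$ centres, works for every $k$ and every dimension, and allows coordinates that are zero or arbitrarily small.

We use an elementary rescaling identity, which is also a special case of the scaled Bregman theorem of Nock, Menon and Ong. We apply it to the part of a point that a centre fails to cover, which turns the choice of a centre into density estimation from $\sqrt{\log n}$ samples. A rounding scheme that respects two metrics at once keeps the number of centres within budget.

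## 1 Introduction: rescaling as a way past the logarithm

Clustering with the Kullback–Leibler (KL) divergence is used to group words by their contexts [12], to quantise channels [14], and to fit mixtures by hard assignment [4]. For nonnegative vectors, put

$$D(p\|q)=\sum_i\Big(p_i\ln\frac{p_i}{q_i}-p_i+q_i\Big),\qquad H(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$

Given a multiset $X$ of $n$ points, the task is to approximate

$$\mathrm{OPT}_k=\min_{|O|\le k}\ \sum_{x\in X}\min_{c\in O}D(x\|c).$$

Although $D$ satisfies no approximate triangle inequality, three facts tie it to Euclidean geometry:

- the best centre for a cluster is its mean [4];
- $D\ge H$, and $\sqrt H$ is a Euclidean distance;
- $D(x\|c)=O(\log n)\cdot H(x,c)$ when $c$ is the mean of a cluster containing $x$.

Chaudhuri and McGregor [7] used this comparison to obtain an $O(\log n)$ approximation. Other guarantees [2, 18, 20] depend on how well a quadratic approximates $D$ on the data, and they degenerate near the boundary of the simplex. The problem is NP-hard [1] and APX-hard [9]. An $O(\log^2\min\{d,k\})$ ratio is known for entropy impurity in dimension $d$ [10]. That objective adds the entropies of the points to the cost, so its ratios do not transfer to $\mathrm{OPT}_k$.

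This leaves a basic question; see [9, §2.2] for the state of the problem. *Can a polynomial-time algorithm achieve ratio $o(\log n)$ on all inputs?*

We answer it positively, using an elementary rescaling that is also a special case of an identity of Nock, Menon and Ong [21]. Their scaled Bregman theorem gives $g(p)\,D_\varphi(p/g(p)\,\|\,q/g(q))=D_{\varphi^\dagger}(p\|q)$ for affine $g$, where $\varphi^\dagger(p)=g(p)\varphi(p/g(p))$. Take the entropy generator and the mass $g(p)=\sum_ip_i$. The identity, which can also be checked directly, becomes

$$\sum_ip_i\ln\frac{p_i}{q_i}=g(p)\,D\Big(\frac{p}{g(p)}\Big\|\frac{q}{g(q)}\Big)+g(p)\ln\frac{g(p)}{g(q)} .\tag{1}$$

We take $p$ to be the *tail* of a point $x$: its restriction to the coordinates where it far exceeds a tentative centre $s$. We take $q$ to be a *patch* added to $s$. The tail has mass $O(H(x,s))$, so an additive error on the normalised tail becomes a multiplicative error in the clustering cost.

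The first term of (1) concerns shape. From $\rho$ samples, a normalised tail can be learned to within $(\ln n)/\rho$. The second term concerns scale. Shrinking a patch by $e^{-\rho}$ costs only $\rho$ per unit of tail, and lets $e^\rho$ patches share one centre. The two losses balance at $\rho\approx\sqrt{\ln n}$. Table 1 lists the reductions that turn this into an algorithm.

| Problem | Reduced to | Reference |
|---|---|---|
| Evaluating a centre | A truncated loss for a site and a patch | §2, Lemma 2 |
| Placing the sites | Rounding in two metrics at once | §4, Lemma 4 |
| Listing candidate patches | Density estimation on normalised tails | §5, Lemma 5 |
| Choosing the patches | Weighted set cover | §5, Lemma 6 |

*Table 1: The reductions behind Theorem 1.*

Several ingredients are borrowed:

- Local radii come from [19], shifted layers from [13], and filtering from [17].
- Lemma 9 adapts the rounding of Charikar and Li [6]. Serving two metrics with one set of centres is studied in [5].
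- The dichotomy between stable instances and instances with centres to spare appears in [3, 11].
- The patches use the progressive mixture estimator [23] and exponential races [15, 16].

All proofs are in the appendices.

## 2 Main result: an $O(\sqrt{\log n})$ approximation

The cost of a partition is the total divergence from the points to the means of their clusters.

**Theorem 1.** *There are an absolute constant $C$ and a randomised polynomial-time algorithm with the following guarantee. Given $n\ge2$ points of $\mathbb R_+^d$ and an integer $k\ge1$, it returns a partition into at most $k$ clusters whose expected cost is at most*
$$C\sqrt{\log n}\cdot\mathrm{OPT}_k .$$

**Remark.** The points need not be normalised, so the theorem covers count vectors as well as distributions. Inputs are rational. Real operations, including square roots, logarithms and exponential draws, have unit cost. The cost coefficients of our linear programs may be rounded to powers of two, which changes only constants.

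Better Euclidean clustering alone cannot give Theorem 1.

**Example.** Let $k=2$ and let $N$ be large. Take $N$ copies of each of the two points $(\tfrac12\pm\tfrac2{\sqrt N},\tfrac12\mp\tfrac2{\sqrt N},0)$, and one copy of $(0,0,1)$. Merging the two large groups costs about $8$ under $H$ and about $16$ under $D$. Keeping them apart costs at most $2$ under $H$, but at least $\ln(N+1)$ under $D$. So the partition that is optimal for $H$ loses a factor $\Omega(\log n)$.

Throughout, we set
$$\rho=\lceil\sqrt{\ln n}\,\rceil,\qquad L=\rho^2,\qquad \ln_+=\max\{0,\ln\}.$$
The symbol $\lesssim$ hides an absolute constant. We assume that $n$ exceeds a large absolute constant, since otherwise partitions can be enumerated. We also assume $\mathrm{OPT}_k>0$, since otherwise there are at most $k$ distinct points.

We work in $\mathbb R_+^{d+1}$ and give the data points last coordinate $0$. Centres may lie anywhere in this orthant, because replacing them by cluster means never increases the cost. We write $H(z,S)=\min_{s\in S}H(z,s)$, which is $+\infty$ for empty $S$. We use $H(p,q)\le2H(p,z)+2H(z,q)$ freely.

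For a *site* $s$ and a *patch* $q$, both nonnegative vectors, define

$$\ell(x;s,q)=H(x,s)+\sum_{i:\,x_i>0}x_i\min\Big\{L,\ \ln_+\frac{x_i}{4s_i+q_i}\Big\},\qquad \ell(x;S)=\min_{s\in S}\ell(x;s,0).$$

This loss is nonincreasing in $q$. The next lemma shows that an actual centre achieves it, up to a constant and a charge for the mass of the patch.

**Lemma 2.** *We have $H(x,s)\le\ell(x;s,q)\le5L\,H(x,s)$. For any $s,q$ and any disjoint $U,U'\subseteq X$, there is a centre $c$ with*
$$\sum_{x\in U\cup U'}D(x\|c)\le13\sum_{x\in U}\ell(x;s,q)+\sum_{x\in U'}D(x\|s)+|U\cup U'|\,g(q).$$

Every user of a centre pays for its patches. We therefore need to know in advance how crowded a site will be.

## 3 Local radii via a price per centre

Fix $V\in[\mathrm{OPT}_k,2\mathrm{OPT}_k]$. Let $m\in\{0,\dots,k-1\}$ be the largest integer such that

$$\mathrm{OPT}_{k-m}\le V\Big(1+\frac{\ln(m+1)}{L}\Big),\tag{2}$$

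and put
$$f=\frac{V}{m+1},\qquad \Delta=\Big\lfloor\frac{m+1}2\Big\rfloor .$$
The algorithm guesses $V$ and $m$. The number $f$ acts as the price of a centre, and $\Delta$ centres are held in reserve.

For the analysis, fix an optimal solution $O$ with at most $k-m$ centres. Each $c\in O$ is the mean of a nonempty cluster $X_c$. For $x\in X_c$, write $D_x=D(x\|c)$. By (2), $\sum_xD_x\le2V$.

For any vector $z$, let $B(z,t)$ be the multiset of $x\in X$ with $H(x,z)\le t$. Define the *radius* and *weight* of $z$ by
$$r(z)=\min\{t>0:\ t\,|B(z,t)|\ge f\},\qquad w(z)=f/r(z).$$
They have the following properties.

- **(R1)** At least $w(z)$ points satisfy $H(x,z)\le r(z)$, and at most $w(z)$ satisfy $H(x,z)<r(z)$.
- **(R2)** $|\sqrt{r(z)}-\sqrt{r(z')}|\le\sqrt{H(z,z')}$.
- **(R3)** $r(z)\ge f/n$ for all $z$, and $r(x)\le f$ for $x\in X$.

(R1) and (R3) follow from the definition. (R2) holds because $B(z,t)\subseteq B\big(z',(\sqrt t+\sqrt{H(z,z')})^2\big)$.

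Call $c\in O$ *sparse* if $w(c)>L^3|X_c|$. The weight of a sparse centre greatly overestimates the size of its cluster. Our choice of $m$ limits how often this happens.

**Lemma 3.** *The number of sparse centres is $\lesssim L^3(m+1)$.*

## 4 Placing the sites via lifting and layers

In the example of §2, a light point is harmed by sharing a centre with a much heavier group. We prevent this by sorting points and sites into layers of comparable weight.

The candidate sites are data points lifted along the extra coordinate:
$$Z=\big\{x+a\,e_{d+1}:\ x\in X,\ \ a=0\ \text{ or }\ a=2^if/n\ \text{ with }\ i\in\mathbb Z,\ 1\le2^i\le4n^2\big\}.$$
The *level* of $z\in Z$ is $\lambda(z)=\lfloor\ln w(z)\rfloor$. Given a shift $\sigma\in\{0,\dots,\rho-1\}$, its *layer* is
$$j(z)=\lfloor(\lambda(z)+\sigma)/\rho\rfloor .$$
Radii within a layer differ by a factor of at most $e^\rho$. By (R3), at most $\rho+1$ layers meet $X$. For $S\subseteq Z$, let $S_j$ be the part of $S$ in layer $j$.

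**Lemma 4.** *Given $V$ and $m$, one can compute in deterministic polynomial time a shift $\sigma$ and a set $S\subseteq Z$ with $|S|\le k-\Delta$ such that*

- **(S1)** $H(z,S)\lesssim r(z)$ *for every* $z\in Z$;
- **(S2)** $\sum_xH(x,S)\lesssim V$;
- **(S3)** $\sum_x\min\{\ell(x;S),\ \rho\,H(x,S_{j(x)})\}\lesssim\rho V$.

By (S3), a point is either served well without a patch or has a nearby site in its own layer. It remains to find patches for the second kind of point.

## 5 Patching the sites via normalised tails

Draw independent rate-one exponentials $\xi_{t,i}$ for $1\le t\le\rho$ and $1\le i\le d$. All points share them.

Fix a site $s$. For $x\in X$, let
$$T_x=\{i:\ x_i>e^\rho s_i\},\qquad\tau_x=\sum_{i\in T_x}x_i .$$
If $\tau_x>0$, let $u_x$ be the restriction of $x$ to $T_x$, divided by $\tau_x$. Put $Y_t(x)=\arg\min_i\xi_{t,i}/u_{x,i}$. For each fixed $x$, these are $\rho$ independent samples from $u_x$.

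For $I\subseteq\{1,\dots,\rho\}$, the *word* $\omega(x,I)$ has the letter $Y_t(x)$ at each position $t\in I$ and a blank elsewhere. Let $P(y_1,\dots,y_j)$ be the average of $\prod_{l\le j}u_{x',y_l}$ over the points $x'$ with $\tau_{x'}>0$. A word $\omega$ with non-blank letters $y_1,\dots,y_N$ defines the probability vector

$$\hat u_{\omega,i}=\frac1{N+1}\sum_{j=0}^N\frac{P(y_1,\dots,y_j,i)}{P(y_1,\dots,y_j)} .$$

The *dictionary* $\mathcal Q_s$ consists of $0$ and all vectors $b\,\hat u_{\omega(x,I)}$, where $b$ is a power of two in $[e^{-L}\tau_x,\tau_x]$. It has $O(n2^\rho L)$ elements, which is polynomial in $n$.

**Lemma 5.** *Fix $s$, and fix any $c\in\mathbb R^d_+\times\{0\}$. For almost every $\xi$, one can choose $q_x\in\mathcal Q_s$ for all $x\in X$ so that:*

1. *the distinct vectors among the $q_x$ have total mass at most $8e^{-2\rho}H(c,s)$;*
2. *for every $x$,* $\ \mathbb E\,\ell(x;s,q_x)\lesssim\rho\,\big(D(x\|c)+H(x,s)\big)$.

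The dictionary does not depend on $c$. Yet it imitates every possible centre, and each point needs only one of its elements.

This yields a facility location problem. A *facility* is a pair $(s,q)$ with $s\in S$, $q\in\mathcal Q_s$ and $g(q)\le r(s)$. Opening it costs $w(s)g(q)$, and connecting $x$ to it costs $\ell(x;s,q)$.

**Lemma 6.** *Let $S$ be as in Lemma 4. The facility location problem has a solution whose opening cost is almost surely at most $V/L^2$ and whose expected connection cost is $\lesssim\rho V$.*

This opening cost is small enough to absorb the logarithmic loss of greedy set cover. The complete algorithm follows.

> **Algorithm.** For each guess of $(V,m)$:
>
> 1. Compute the sites $S$ of Lemma 4 and their dictionaries.
> 2. Solve the linear relaxation of the facility location problem, minimising connection cost subject to opening cost at most $V/L^2$.
> 3. Let a facility *cover* $x$ if it costs $x$ at most twice its fractional connection cost. Cover $X$ by greedy weighted set cover, and assign each point to a chosen facility that covers it.
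> 4. For each $s\in S$, put its chosen patches into bins, closing a bin once its mass reaches $r(s)$. The points assigned to the patches of one bin form a cluster.
>
> Return the cheapest partition found that has at most $k$ clusters.

## 6 Conclusion

The logarithmic gap between the KL divergence and the squared Hellinger distance does not limit the approximability of KL clustering. Normalising tails brings the ratio down to $O(\sqrt{\log n})$, with no assumption on the data and no extra centres. The result is asymptotic and its constants are large. We prove no matching lower bound, so the optimal order of the ratio is not determined here.

## A Helper lemmas

### A.1 Scalar inequalities

Both $D$ and $H$ are sums of nonnegative terms, one per coordinate. The following bounds can therefore be summed over any set of coordinates.

**Lemma 7.** *Let $a,b\ge0$.*

- *(a) $H(a,b)\le D(a\|b)$. If $a\le4b$, then $D(a\|b)\le9H(a,b)$.*
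- *(b) If $a>4b$, then $a\le4H(a,b)$.*
- *(c) If $\delta\ge4$ and $a>e^\delta b/4$, then $a\le3D(a\|b)/\delta$.*
- *(d) $a\ln_+(a/b)\le D(a\|b)+a$.*
- *(e) If $b'\ge b$, then $D(a\|b')\le D(a\|b)+b'-b$.*

*Proof.* For (a), apply $\ln t\le t-1$. At $t=\sqrt{b/a}$ it gives the lower bound. At $t=a/b$ it gives $D(a\|b)\le(a-b)^2/b=(1+\sqrt{a/b})^2H(a,b)$. For (b), $\sqrt a-\sqrt b\ge\sqrt a/2$. For (c), $D(a\|b)\ge a(\delta-\ln4-1)\ge a\delta/3$. Parts (d) and (e), and the cases with a zero argument, follow from the definition. ∎

### A.2 Exponential races

The next lemma is a form of the Poisson matching lemma [15].

**Lemma 8.** *Let $u,v$ be probability vectors and let $\xi_i$ be independent rate-one exponentials. Put $Y=\arg\min_i\xi_i/u_i$. For $v_i>0$, let $R(i)$ be the rank of $\xi_i/v_i$, in increasing order, over the support of $v$. Then $Y\sim u$, and whenever $u_i,v_i>0$,*
$$\mathbb E[R(i)\mid Y=i]\le1+u_i/v_i .$$

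*Proof.* The minimum $M=\min_i\xi_i/u_i$ is a rate-one exponential. It is independent of $Y$, and $Y\sim u$. Given $Y=i$ and $M$, each $\xi_j$ with $j\ne i$ is distributed as $Mu_j$ plus a rate-one exponential. So $j$ precedes $i$ with probability at most $Mu_iv_j/v_i$. Sum over $j$ and use $\mathbb EM=1$. ∎

### A.3 Rounding along a laminar family

A family of sets is *laminar* if any two members are disjoint or nested. Let $y\in[0,1]^W$ and write $y(A)=\sum_{z\in A}y_z$. A random set $S\subseteq W$ *rounds $y$ along* a family $\mathcal F$ if $\Pr[z\in S]=y_z$ for all $z$, and always
$$\lfloor y(A)\rfloor\le|S\cap A|\le\lceil y(A)\rceil\qquad\text{for all }A\in\mathcal F .$$

**Lemma 9.** *Let $(W,\mathrm{dist})$ be a finite metric space with closed balls $\mathrm{Ball}(z,t)$, and let $y\in[0,1]^W$. One can compute in polynomial time a laminar family $\mathcal F$ with the following property. Whenever $S$ rounds $y$ along $\mathcal F$,*
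$$\Pr[\mathrm{dist}(z,S)>17t]\le2\big(1-y(\mathrm{Ball}(z,t))\big)_+\qquad\text{for all }z\in W,\ t\ge0 .$$

*Proof.* The claim is trivial if $y(W)<1/2$. Otherwise, let $t_z$ be the least radius at which the ball around $z$ has mass at least $1/2$. Scan $W$ in increasing order of $t_z$. Keep $z$ if it is at distance more than $2t_z$ from every point kept so far.

For a kept point $u$, let $e_u$ be the distance to the nearest other kept point, or $\infty$ if there is none. Then $e_u>2t_u$. Hence the open balls $A_u$ of radius $e_u/2$ are disjoint, and each has mass at least $1/2$.

Match the kept points greedily, closest pair first. Let $\mathcal F$ contain the closed balls around each kept $u$ of radius less than $e_u/2$, and the union $A_u\cup A_v$ for each matched pair. This family is laminar.

Fix $z$ and $t$. If $t<t_z$, the right-hand side exceeds $1$. Otherwise some kept $u$ is within $2t$ of $z$, so $\mathrm{Ball}(z,t)\subseteq\mathrm{Ball}(u,3t)$. There are two cases.

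- Suppose $3t<e_u/2$. Then $A=\mathrm{Ball}(u,3t)$ belongs to $\mathcal F$, so $S$ misses it with probability exactly $(1-y(A))_+$. All of $A$ lies within $5t$ of $z$.
- Suppose $e_u\le6t$, and let $v$ be the other kept point nearest to $u$. By greediness, $u$ or $v$ belongs to a matched pair at distance at most $e_u$. The two balls of that pair have radii at most $e_u/2$ and total mass at least $1$, so $S$ meets their union. Thus $\mathrm{dist}(z,S)\le2t+\tfrac52e_u\le17t$. ∎

## B Proofs of the results in the main text

### Proof of Lemma 2

Only coordinates with $x_i>4s_i$ contribute to the sum in $\ell$. By Lemma 7(b), their mass is at most $4H(x,s)$. This proves the first claim.

Let $\tilde x$ be the restriction of $x$ to those coordinates, and put
$$c=s+q+\frac1n\sum_{x\in U}\tilde x,\qquad\text{so that}\qquad g(c-s)\le g(q)+\frac4n\sum_{x\in U}H(x,s).$$

Take $x\in U$. If $x_i\le4s_i$, Lemma 7(a) and (e) give $D(x_i\|c_i)\le9H(x_i,s_i)+c_i-s_i$. If $x_i>4s_i$, then $c_i\ge x_i/n$ and $c_i\ge(4s_i+q_i)/4$, so
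$$D(x_i\|c_i)\le x_i\ln4+x_i\min\Big\{L,\ln_+\frac{x_i}{4s_i+q_i}\Big\}+c_i-s_i .$$
Here $x_i\ln4\le9H(x_i,s_i)$ by Lemma 7(b). Hence $D(x\|c)\le9\ell(x;s,q)+g(c-s)$.

For $x\in U'$, Lemma 7(e) gives $D(x\|c)\le D(x\|s)+g(c-s)$. Sum over the at most $n$ points of $U\cup U'$. ∎

### Proof of Lemma 3

At most $2L^3(m+1)$ clusters have cost above $f/L^3$. Set their centres aside.

Call a sparse centre $c$ *isolated* if $H(c,c')>16r(c)$ for every other $c'\in O$. The balls $B(c,r(c))$ of isolated centres are disjoint. By (R1) and sparsity, each contains at least $w(c)/2$ points outside $X_c$. Every such point has $D_x\ge9r(c)$, so the ball accounts for cost at least $4f$. There are therefore at most $(m+1)/2$ isolated centres. Set them aside too.

Each remaining sparse centre $c$ has a *target* $c'\in O\setminus\{c\}$ with $H(c,c')\le16r(c)$. Since $|X_c|\,r(c)<f/L^3$,
$$\sum_{x\in X_c}H(x,c')\le\sum_{x\in X_c}\big(2D_x+32r(c)\big)\le34f/L^3 .$$

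Suppose at least $3(m+1)$ sparse centres remain. A graph of out-degree at most one is 3-colourable. So we can choose $m+1$ of them such that none is the target of another.

Delete the chosen centres and send their clusters to their targets. Apply Lemma 2 once per target, with $q=0$, with $U$ the incoming points, and with $U'$ the target's own cluster. The cost rises by $\lesssim L(m+1)f/L^3=V/L^2$. For large $n$ this is at most $V\ln2/L$.

The new solution has at least one and at most $k-(2m+1)$ centres. Thus $2m+1$ also satisfies (2), which contradicts the maximality of $m$. ∎

### Proof of Lemma 4

**Step 1: penalties.** For $x\in X$, define

$$\pi_x=\min_{z\in Z,\ \delta\in\{0,\dots,\rho\}}\Big[\rho\,H(x,z)+L\sum_{i:\,x_i>e^\delta z_i}x_i+Le^\delta r(z)\Big].$$

We claim that

$$\text{if }S\text{ satisfies (S1), then }\ell(x;S)\lesssim\pi_x .\tag{3}$$

Take minimisers $z,\delta$, and take $s\in S$ with $H(z,s)\lesssim r(z)$. Split the sum in $\ell(x;s,0)$ into three parts.

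- Coordinates with $x_i>e^\delta z_i$ contribute at most $L$ times their mass.
- Other coordinates with $z_i>4s_i$ contribute at most $4Le^\delta H(z,s)$, by Lemma 7(b).
- The rest have $x_i\le4e^\delta s_i$. They contribute at most $4\delta H(x,s)$, again by Lemma 7(b).

Since $H(x,s)\lesssim H(x,z)+r(z)$, this proves (3).

Call $x$ a *border* point if the levels $\lambda(x)-2$ and $\lambda(x)+2$ fall in different layers, and an *interior* point otherwise. Define

$$\Phi_\sigma(S)=\sum_{x\text{ border}}L\,H(x,S)+\sum_{x\text{ interior}}\Big[\rho\,H(x,S)+\min\{\pi_x,\ \rho\,H(x,S_{j(x)})\}\Big].$$

By (3) and Lemma 2, property (S1) together with $\Phi_\sigma(S)\lesssim\rho V$ implies (S2) and (S3).

**Step 2: a candidate solution.** For $c\in O$, let $x'\in X$ attain $a_0=H(c,X)$. Note that $a_0\le2V\le2nf$.

If $a_0\le f/n$, put $z_c=x'$. Otherwise put $z_c=x'+a\,e_{d+1}\in Z$ with $a\in[a_0,2a_0)$. In the second case $H(z_c,c)=a_0+a$ and $r(z_c)\ge a$. Using (R3) in the first case, we have in both cases

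$$H(z_c,c)\le3H(c,X),\qquad H(z_c,c)\le2r(z_c).\tag{4}$$

Consequently $H(x,z_c)\le8D_x$ for $x\in X_c$.

Start from $S^*=\{z_c:c\in O\}$, for which $\sum_xH(x,S^*)\le16V$. While some $z\in Z$ has $H(z,S^*)>81r(z)$, add it to $S^*$. For each point of $B(z,r(z))$, this lowers $H(x,S^*)$ from above $64r(z)$ to at most $r(z)$. By (R1), the sum drops by at least $63f$.

There are thus fewer than $(m+1)/2$ additions. Their number plus $\Delta$ is an integer below $m+1$. We conclude that

$$|S^*|\le k-\Delta,\qquad H(z,S^*)\le81r(z)\quad\text{for all }z\in Z.\tag{5}$$

The set $S^*$ does not depend on $\sigma$.

**Step 3: averaging over the shift.** Let $\sigma$ be uniform. Fix $x\in X_c$, and write $z=z_c$ and $\gamma=|\lambda(x)-\lambda(z)|$. We show that the expected contribution of $x$ to $\Phi_\sigma(S^*)$ is $\lesssim\rho D_x$.

The point $x$ is a border point with probability $4/\rho$. So the terms in $H(x,S^*)$ contribute $\lesssim\rho D_x$ in expectation. If $x$ and $z$ share a layer, the minimum in $\Phi_\sigma$ is at most $8\rho D_x$.

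It remains to treat an interior $x$ with $j(x)\ne j(z)$. This event has probability at most $\min\{1,\gamma/\rho\}$, and it forces $\gamma\ge3$. The radii of $x$ and $z$ then differ by a factor of more than $e^{\gamma-1}>4$. By (R2), the larger is at most $4H(x,z)\le32D_x$. Hence
$$\min\{r(x),r(z)\}\lesssim e^{-\gamma}D_x .$$

If $r(x)$ is the smaller radius, use the pair $(x,0)$ in the definition of $\pi_x$. This gives $\pi_x\le Lr(x)\lesssim Le^{-\gamma}D_x$.

If $r(z)$ is the smaller, use the pair $(z,\delta)$ with $\delta=\min\{\rho,\,4+\lfloor\gamma/2\rfloor\}$. A coordinate with $x_i>e^\delta z_i$ either has $x_i>e^\delta c_i/4$, or has both $x_i\le e^\delta c_i/4$ and $c_i>4z_i$. By Lemma 7(c), Lemma 7(b) and (4),
$$\sum_{i:\,x_i>e^\delta z_i}x_i\le\frac{3D_x}\delta+e^\delta H(c,z)\le\frac{3D_x}\delta+2e^\delta r(z).$$
Moreover $e^\delta r(z)\lesssim e^{-\gamma/2}D_x$.

In both cases $\pi_x\lesssim(\rho+L/\gamma)D_x$. Since $\min\{1,\gamma/\rho\}\,(\rho+L/\gamma)\le2\rho$, the claimed bound follows. Summing over $x$, some shift has $\Phi_\sigma(S^*)\lesssim\rho V$.

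**Step 4: relaxation and rounding.** Let $N(z,t)=\{z'\in Z:H(z,z')\le t\}$. If $y$ is the indicator of $S$, then for $Z'\subseteq Z$ and $\theta\in[0,\infty]$,

$$\min\{\theta,H(x,S\cap Z')\}=\int_0^\theta\big(1-y(N(x,t)\cap Z')\big)_+\,dt .\tag{6}$$

This extends $\Phi_\sigma$ to a convex piecewise linear function of $y\in[0,1]^Z$. Minimise it subject to
$$y(Z)\le k-\Delta,\qquad y\big(N(z,81r(z))\big)\ge1\quad\text{for all }z\in Z.$$
This is a linear program of polynomial size. Solve it for every shift and keep the best. By (5) and Step 3, its value is $\lesssim\rho V$.

Apply Lemma 9 to $(Z,\sqrt H)$ and add the set $Z$ to the resulting family. Call this family $\mathcal F_1$. Apply Lemma 9 separately to each layer of $Z$, and let $\mathcal F_2$ be the union of those families. Both $\mathcal F_1$ and $\mathcal F_2$ are laminar.

The incidence matrix of a union of two laminar families is totally unimodular [22, Theorem 41.11]. So the floor and ceiling constraints for $\mathcal F_1\cup\mathcal F_2$ define an integral polytope in $[0,1]^Z$ that contains $y$. Write $y$ as a convex combination of its vertices, which takes polynomial time. This gives a random set $S$ that rounds $y$ along both families.

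Every outcome has $|S|\le\lceil y(Z)\rceil\le k-\Delta$. By Lemma 9, every outcome also has $H(z,S)\le17^2\cdot81\,r(z)$, which is (S1). Integrating the bound of Lemma 9 and using (6), $\mathbb E\,\Phi_\sigma(S)$ is at most $2\cdot17^2$ times the value of the program. Return the best outcome. ∎

### Proof of Lemma 5

**Choice of the patches.** Let $F=\{i:c_i>4s_i\}$ and $\mu=\sum_{i\in F}c_i$. By Lemma 7(b), $\mu\le4H(c,s)$.

For $i\in F$, let $R_t(i)$ be the rank of $\xi_{t,i}/c_i$ over $F$. At position $t$, give the letter $i$ the weight $1/(4R_t(i)^2)$ and give the blank the weight $1/2$. For a word $\omega$ over $F$ and the blank, let $\kappa(\omega)$ be the product of its $\rho$ weights. Since $\frac12+\frac14\sum_{j\ge1}j^{-2}<1$, we have $\sum_\omega\kappa(\omega)\le1$.

If $T_x\cap F=\emptyset$, put $q_x=0$. Otherwise let $I=\{t:Y_t(x)\in F\}$ and $\omega=\omega(x,I)$. Let $b$ be the largest power of two not exceeding
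$$\min\{\tau_x,\ e^{-2\rho}\mu\,\kappa(\omega)\}.$$
Put $q_x=b\,\hat u_\omega$ if $b\ge e^{-L}\tau_x$, and $q_x=0$ otherwise.

The distinct patches used with a given word $\omega$ have total mass at most $2e^{-2\rho}\mu\kappa(\omega)$. Summing over words proves part 1.

**The easy coordinates.** Fix $x$, and write $\tau=\tau_x$ and $A=D(x\|c)+H(x,s)$. We may assume $A<\infty$. Then $\tau\le4A$ and $\mu\le8A$.

Coordinates outside $T_x$ contribute at most $4\rho H(x,s)$ to the sum in $\ell$, by Lemma 7(b). Coordinates in $T_x\setminus F$ have $x_i>e^\rho c_i/4$. By Lemma 7(c), they contribute at most $L\cdot3D(x\|c)/\rho=3\rho D(x\|c)$. This proves part 2 when $T_x\cap F=\emptyset$.

**The remaining coordinates.** Let $p\ne0$ be the restriction of $x$ to $T_x\cap F$. Write $g(p)=\beta\tau$ with $\beta\in(0,1]$, and put $u'=p/g(p)$. By Lemma 7(d),
$$J:=\sum_ip_i\ln_+\frac{p_i}{c_i}\le D(x\|c)+\tau\lesssim A .$$

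Let $\Gamma$ be the contribution of $T_x\cap F$ to the sum in $\ell(x;s,q_x)$. We claim that

$$\Gamma\le\beta\tau\Big[\ln\frac\tau b+D(u'\|\hat u_\omega)+1\Big].\tag{7}$$

If $q_x=0$, this holds because $\Gamma\le\beta\tau L$ and $L<\ln(\tau/b)$. Otherwise, since $b\le\tau$ and $g(p)\le\tau$,
$$\ln_+\frac{p_i}{b\,\hat u_{\omega,i}}\le\ln\frac\tau b+\ln_+\frac{p_i}{g(p)\hat u_{\omega,i}} .$$
Multiply by $p_i$, sum, and apply Lemma 7(d). Identity (1) gives $D(p\,\|\,g(p)\hat u_\omega)=g(p)D(u'\|\hat u_\omega)$, which proves (7).

**The shape term.** Condition on $I$ and put $N=|I|$. The letters $y_1,\dots,y_N$ are independent with law $u'$. Append one more independent letter $y_{N+1}\sim u'$. The point $x$ occurs in the average defining $P$, so
$$P(y_1,\dots,y_{N+1})\ge\frac{\beta^{N+1}}n\prod_{l\le N+1}u'_{y_l}.$$
By convexity of $D$ in its second argument and the chain rule,
$$\mathbb E\big[D(u'\|\hat u_\omega)\mid I\big]\le\frac1{N+1}\,\mathbb E\Big[\ln\frac{\prod_{l}u'_{y_l}}{P(y_1,\dots,y_{N+1})}\ \Big|\ I\Big]\le\frac L{N+1}+\ln\frac1\beta .$$
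The variable $N$ is binomial with parameters $\rho$ and $\beta$, so $\mathbb E[1/(N+1)]\le1/((\rho+1)\beta)$. Using $\beta\ln(1/\beta)\le1$, we obtain
$$\beta\tau\,\mathbb E\,D(u'\|\hat u_\omega)\le(\rho+1)\tau\lesssim\rho A .$$

**The scale term.** By the choice of $b$,
$$\ln\frac\tau b\le\ln2+2\rho+\ln_+\frac\tau\mu+\ln\frac1{\kappa(\omega)} .$$
Apply (1) to $p$ and the restriction of $c$ to $F$. This gives $\beta\tau\ln(\beta\tau/\mu)\le J$, and hence $\beta\tau\ln_+(\tau/\mu)\le J+\tau$.

Now use Lemma 8 with $u=u_x$ and with $v_i=c_i/\mu$ on $F$. Together with Jensen's inequality, it gives
$$\tau\,\mathbb E\ln\frac1{\kappa(\omega)}\le\rho\Big[\tau\ln4+2\sum_{i\in T_x\cap F}x_i\ln\Big(1+\frac{x_i}{c_i}\cdot\frac\mu\tau\Big)\Big]\le\rho\big[\tau\ln4+2J+2\mu\big].$$
The last step uses $\ln(1+aa')\le\ln_+a+a'$. Every term of (7) therefore has expectation $\lesssim\rho A$, which proves part 2. ∎

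### Proof of Lemma 6

We divide most of the points into groups, each attached to a centre $c\in O$ and a site $s\in S$. The groups do not depend on $\xi$.

Call $c\in O$ *settled* if it is not sparse and $H(c,S)\le r(c)/4$. By (S2),

$$\sum_{c\in O}|X_c|\,H(c,S)\le2\sum_x\big(D_x+H(x,S)\big)\lesssim V.\tag{8}$$

A centre that is neither sparse nor settled contributes at least $f/(4L^3)$ to the left-hand side. With Lemma 3, the number of unsettled centres is therefore $\lesssim L^3(m+1)$.

**Settled centres.** Make $X_c$ one group, attached to the site $s$ nearest to $c$. By (R2), $r(s)\ge r(c)/4$. Hence $H(c,s)\le r(s)$ and $w(s)\le4L^3|X_c|$.

By (8), the sum of $w(s)H(c,s)$ over these groups is $\lesssim L^3V$. Also by (8), the sum of $D_x+H(x,s)$ over their members is $\lesssim V$.

**Unsettled centres.** For $x\in X_c$, put $\eta_x=D_x+H(x,S_{j(x)})$. By (S3),

$$\sum_x\min\{\ell(x;S),\ \rho\eta_x\}\lesssim\rho V.\tag{9}$$

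If $\ell(x;S)\le\rho\eta_x$, connect $x$ to its best facility of the form $(s,0)$, which is free to open. Every other $x\in X_c$ has $\rho\eta_x<\ell(x;S)\lesssim Lr(x)$, by Lemma 2 and (S1). So $\eta_x\lesssim\rho\,r(x)$.

Group these other points by layer. Attach the group in layer $j$ to the site $s\in S_j$ nearest to $c$. For each member $x$,
$$H(c,s)\le2\eta_x\lesssim\rho e^\rho r(s),\qquad H(x,s)\le6\eta_x .$$
Each unsettled centre produces at most $\rho+1$ groups. The sum of $w(s)H(c,s)$ over all these groups is therefore
$$\lesssim L^3(m+1)\cdot\rho\cdot\rho e^\rho f=L^4e^\rho V.$$

**The solution.** Apply Lemma 5 to each group, and connect each member $x$ to $(s,q_x)$. Every patch used has mass $\lesssim\rho e^{-\rho}r(s)$, so it defines a facility for large $n$.

The total opening cost is at most
$$8e^{-2\rho}\sum_{\text{groups}}w(s)H(c,s)\lesssim L^4e^{-\rho}V,$$
which is at most $V/L^2$ for large $n$. By part 2 of Lemma 5, the bound for settled centres, and (9), the expected connection cost is $\lesssim\rho V$. ∎

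### Proof of Theorem 1

**Guessing.** Let $h$ be the largest value of $H(x,x')$ over pairs in a common cluster of an optimal $k$-clustering. Then $h\le2\mathrm{OPT}_k$. Lemma 2, with one data point as the site of each cluster, gives $\mathrm{OPT}_k\le65Lnh$.

So a valid $V$ occurs among the numbers $2^iH(x,x')$ with $x,x'\in X$ and $-1\le i\le O(\log n)$. There are $k$ choices of $m$. Guesses that give an infeasible program or too many clusters are discarded. All steps take polynomial time, and it suffices to analyse a correct guess.

**Covering.** By Markov's inequality, the facilities covering any given point have total fractional opening at least $1/2$. Doubling the openings gives a fractional cover of cost at most $2V/L^2$.

Greedy weighted set cover costs at most $1+\ln n$ times any fractional cover [8]. The chosen facilities thus have opening cost at most $2(1+L)V/L^2\le V/4$. Their connection cost is at most twice the value of the relaxation. By Lemma 6, its expectation is $\lesssim\rho V$.

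**Number of clusters.** Each site has at most one bin that is not closed. A closed bin at $s$ has opening cost at least $w(s)r(s)=f$. There are therefore at most $\lfloor V/(4f)\rfloor\le\Delta$ closed bins, and at most $|S|+\Delta\le k$ clusters.

**Cost.** Consider a bin at $s$. Let $U$ be its cluster and $q$ the sum of its patches, so that $g(q)\le2r(s)$.

By (R1), at most $w(s)$ points of $U$ have $H(x,s)<r(s)$. Every other point of $U$ has $g(q)\le2H(x,s)$. Hence
$$|U|\,g(q)\le w(s)g(q)+2\sum_{x\in U}H(x,s).$$

Let $q_x\le q$ be the patch assigned to $x$. By Lemma 2 and the monotonicity of $\ell$ in the patch, the cost of $U$ is at most
$$15\sum_{x\in U}\ell(x;s,q_x)+w(s)g(q).$$
Summing over bins, the partition costs at most $15$ times the connection cost plus $V/4$. Its expected cost is $\lesssim\rho V\lesssim\sqrt{\log n}\cdot\mathrm{OPT}_k$. ∎
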